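# Defending Beacon Services Against Nonlinear Membership Inference Attacks of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A genomic Beacon reports whether an allele occurs in a private dataset, and its answers can reveal who is in the dataset. A standard defense flips some answers from "yes" to "no". For $n$ members, Venkatesaramani, Wan, Malin and Vorobeychik approximated the minimum number of flips within $O(\log n)$, assuming a fixed-threshold likelihood ratio test and a very small sequencing error. Known algorithms for covering integer programs remove the assumption on the error, but require linear privacy constraints.

We show that linearity is unnecessary. Suppose that additional flips never expose a protected member, and that each member's alleles split into $w$ known rankings such that moving a flip up its ranking never exposes the member. Using only yes/no access to the attack, our deterministic polynomial-time algorithm protects everyone, whenever this is possible, with at most $w(\ln n+3)$ times the optimal number of flips. For every sequencing error in $(0,1/4)$, the case $w=1$ includes the likelihood ratio test and variants that discard answers, obey a query budget, or stop early in rarest-first order. For $w=1$, the leading term $\ln n$ is optimal unless P = NP. When the threshold adapts to the $K$ lowest reference scores, we obtain ratio $\ln n+3$ for $K=1$ and show that feasibility is NP-hard for $K=2$.

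## 1 Introduction

Beacon services let clinicians and researchers learn whether an institution has observed a genomic variant, without access to its records. Even this limited disclosure is risky. An attacker who holds a person's genome can combine many answers to decide whether that person is in the dataset [3, 4]. The custodian can respond by falsifying some answers, and would like to falsify as few as possible.

Venkatesaramani et al. [1] gave a worst-case guarantee for this task. They showed that, for a sufficiently small sequencing error, one flipped allele per member defeats the fixed-threshold likelihood ratio test (LRT) on a batch of queries. The task then becomes set cover, and the greedy algorithm gives an $O(\log n)$-approximation.

This guarantee has two restrictions. The first is the error rate. With 400 members, one allele of frequency at least $1/4$, and at least one flip needed, the rate must be below $10^{-99}$. Existing results already remove this restriction, because the LRT constraints form a covering integer program. The best published ratio for such programs that we know of is $\ln d+\ln\ln d+O(1)$, due to Chekuri and Quanrud [7], where $d\le n$ is the largest number of members sharing an allele.

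The second restriction is that the attacker must add up the evidence in one prescribed way. An attacker who expects flips may instead ignore the most surprising answers, use a median, or combine several statistics. The resulting privacy condition can require exponentially many linear inequalities, in which case the bounds for covering programs are no longer logarithmic.

We address the second restriction. Many attacks share one property: a flip helps its carrier at least as much when it is moved to a rarer allele. We show that this property, together with monotonicity, suffices for a logarithmic guarantee. More generally, suppose that such an exchange property holds within each of $w$ known rankings of a member's alleles. Treating the attack as a black box, we achieve the ratio

$$
w\cdot\min\{\ln n+3,\ \ \ln d+\ln(4+\ln d)+4\}
$$

on every feasible instance (Theorem 5.4). The ratio does not depend on the number of alleles or on any numerical parameter of the attack. For the objective of counting flips, it extends the bound of [7] from linear constraints to all monotone constraints with one ranking. It also removes the $\ln\ln d$ term when $d=\Theta(n)$.

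We complement the algorithm with lower bounds. We then treat the adaptive threshold of [1], for which that paper gives no utility guarantee, and attackers who query sequentially.

## 2 Preliminaries

### 2.1 The Beacon Service

Let $B$ be the set of $n$ members. Let $S$ be the set of $m$ single nucleotide variants (SNVs) whose minor allele is carried by some member, so that their true answer is "yes". Write $P_i\subseteq S$ for the SNVs carried by member $i$, and let $d\ge1$ bound the number of members carrying any one SNV. As in [1], the defender chooses a *flip set* $F\subseteq S$ and answers "no" on $F$.

### 2.2 The Likelihood Ratio Test

Let $f^j\in(0,1/2)$ be the population frequency of allele $j$, and let $\delta\in(0,1/4)$ be the sequencing error. Put

$$
D_n^j=(1-f^j)^{2n},\qquad
A_j=\ln\frac{1-D_n^j}{1-\delta D_{n-1}^j},\qquad
B_j=\ln\frac{D_n^j}{\delta D_{n-1}^j}.
$$

Then $A_j<0<B_j$. The *score* $\ell_j(F)$ equals $B_j$ if $j\in F$ and $A_j$ otherwise. The statistic of member $i$ on a query set $Q$ is

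$$
L_i(Q,F)=\sum_{j\in Q\cap P_i}\ell_j(F).
$$

The fixed-threshold batch attack exposes $i$ if $L_i(S,F)<\theta$. When the $f^j$, $\delta$ and $e^\theta$ are rational, this comparison can be made exactly in polynomial time by multiplying likelihood ratios.

The guarantee of [1] assumes $\delta\le 1/(1+e^{\theta-\eta-D_n})$, where

$$
\eta=\min_i\sum_{j\in P_i}\ln(1-D^j_n),\qquad D_n=\min_{j\in S}\ln\frac{D_n^j}{1-D_n^j}.
$$

If any flip is needed, then $\theta>\eta$, so the assumption forces $\delta<e^{D_n}$. If some $f^j\ge1/4$, then $D^j_n\le(9/16)^n$, which gives the figure quoted in the introduction.

## 3 Threat Models

### 3.1 Tests and Their Width

We describe an attack by the flip sets that defeat it. A *test* for member $i$ is a family of subsets of $P_i$, called *safe* sets. A flip set $F$ *protects* $i$ if $F\cap P_i$ is safe. Different members may face different tests.

**Definition 3.1.** A test is *monotone* if every superset in $P_i$ of a safe set is safe. A *ranking* is a list of distinct elements of $P_i$ with the following property: if $X$ is safe, $j\in X$, $j'\notin X$, and $j'$ precedes $j$ in the list, then $(X\setminus\{j\})\cup\{j'\}$ is safe. A monotone test has *width at most $w$* if $P_i$ can be partitioned into $w$ rankings, some possibly empty.

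A list with one element is always a ranking, so every monotone test has width at most $m$. We assume $1\le w\le m$. Our algorithm receives the rankings and an oracle that says whether a set is safe for a given member.

### 3.2 Attacks of Small Width

The *rarity order* lists SNVs by increasing $f^j$, with ties broken in a fixed way. A *score rule* on a set $C\subseteq P_i$ consists of an initial segment $I$ of $C$ in rarity order and a symmetric nondecreasing function $\Gamma:\mathbb R^I\to\{0,1\}$. It declares $F$ safe when $\Gamma((\ell_j(F))_{j\in I})=1$.

**Proposition 3.2.**

*(a) A test whose safe sets satisfy $\sum_{j\in X}a_j\ge b$, with all $a_j\ge0$, has width one. Its ranking lists the SNVs by decreasing $a_j$.*

*(b) Partition $P_i$ into $w$ classes. Any test built with AND and OR from score rules on these classes has width at most $w$. Its rankings are the classes in rarity order.*

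The proof is in Appendix A. With a single class, the proposition covers the following attackers, each with thresholds fixed in advance:

- one who applies the batch LRT;
- one who first discards a given number of the highest scores;
- one who uses a median or a trimmed mean of the scores;
- one who queries rare alleles first, as in [4], and may stop at any step, with a separate threshold for each step;
- one who runs several of these attacks and takes a vote.

An attacker who computes such a statistic on each of $w$ chromosomes, and combines the results monotonically, has width at most $w$.

Even tests of width one can be far from linear.

**Proposition 3.3.** *For each $r\ge1$, there is an OR of two score rules on a single class of $6r$ SNVs whose safe sets cannot be described by fewer than $2^r$ linear inequalities in the flip indicators.*

This phenomenon is known for voting games [13, 14]. Appendix B gives a short proof for our setting. In any such description, some variable occurs in at least $2^r/(6r)$ inequalities. A ratio logarithmic in the column sparsity is then at least linear in $m$.

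## 4 Privacy and Utility Goals

We seek a smallest flip set that protects every member, and denote its size by $\mathrm{OPT}$. For monotone tests, the instance is feasible exactly when $S$ protects everyone.

Two lower bounds limit what can be achieved. The first adapts the set cover reduction of [1] from $\delta=0$ to any fixed error rate.

**Theorem 4.1.** *Fix a rational $\delta\in(0,1/4)$ and $\varepsilon\in(0,1)$. For the batch LRT with $\theta=0$ and all $f^j=1/4$, approximating $\mathrm{OPT}$ within $(1-\varepsilon)\ln n$ is NP-hard.*

The second shows that monotonicity alone is insufficient.

**Proposition 4.2.** *For monotone tests with $w=m$, every deterministic algorithm that makes polynomially many oracle calls has approximation ratio $\Omega(w/\log w)$, even when $n=1$.*

Both proofs are in Appendix C.

## 5 The Batch Setting

### 5.1 Attacks of Bounded Width

A yes/no oracle gives no measure of progress for a greedy algorithm to follow. We instead extract information from failures. We round a fractional flip set, give each member a few extra flips, and call the oracle. If a member is still exposed, we derive a linear inequality that every small solution satisfies, and use it to improve the fractional flip set.

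For $G\subseteq S$ and an integer $s\ge0$, let $G[i,s]$ consist of $G\cap P_i$ together with the first $s$ elements outside $G$ in each ranking of $i$. If a ranking has fewer than $s$ such elements, we take all of them.

Fix an integer $k\ge1$, which is our guess for $\mathrm{OPT}$, and sets $H\subseteq G\subseteq S$. For $j\in P_i\setminus H$, let $N_{ij}$ count the elements of $G\setminus H$ in the ranking of $i$ that contains $j$, up to and including $j$. For positive integers $r$ and $s$, define

$$
\varphi_k(r)=\begin{cases}1/r,&r\le k,\\0,&r>k,\end{cases}
\qquad
c_j^{i,s}=\begin{cases}\varphi_k(s+N_{ij}),&j\in P_i\setminus H,\\0,&\text{otherwise.}\end{cases}
$$

**Lemma 5.1.** *If $G[i,s-1]$ is unsafe, then every $F$ that protects $i$ and has $|F|\le k$ satisfies $\sum_{j\in F}c_j^{i,s}\ge1$.*

The proof is in Appendix D. The coefficients depend on the rankings, but not otherwise on the test. We can therefore analyze them for a random $G$ without knowing the attack.

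Along a ranking, the coefficient drops from $1/r$ to $1/(r+1)$ at each sampled element. If the gaps between sampled elements were independent exponential variables $\xi_r$, the weighted sum of the coefficients would be $\sum_{r=s}^k\xi_r/r$. This has the distribution of the $s$-th largest of $k$ exponential variables. Hence only $ke^{-a}$ values of $s$, on average, would give a sum above $a$. The next lemma proves a version of this estimate for arbitrary sampling probabilities. We write $x_+=\max\{x,0\}$.

**Lemma 5.2.** *Let $X_1,\dots,X_t$ be independent Bernoulli variables with means $p_1,\dots,p_t$, and let*

$$
Y_s=\sum_{j=1}^t p_j\,\varphi_k(s+X_1+\dots+X_j).
$$

*For every integer $k\ge1$ and every $a\ge0$,*

$$
\sum_{s\ge1}\mathbb E\,(Y_s-a)_+\le k\,e^{1/2-a}.
$$

The proof is in Appendix E. With $a$ close to $\ln n$, it will let us give each member only about $k/n$ extra flips per ranking on average. The factor $k$ then cancels in the approximation ratio.

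We use either of two parameter choices:

$$
\begin{aligned}
\text{(I)}\quad&\alpha_0=\ln n+\tfrac32,&&\rho=\ln n+3;\\
\text{(II)}\quad&\alpha_0=\ln d+\ln(4+\ln d)+\tfrac52,&&\rho=\ln d+\ln(4+\ln d)+4.
\end{aligned}
$$

Let $\alpha$ be a multiple of $1/20$ in $[\alpha_0,\alpha_0+1/10]$, and set

$$
\beta=\alpha+\frac15,\qquad \varepsilon=\frac1{10\beta},\qquad\gamma=\frac1{10m}.
$$

Given a nonnegative vector $z\in\mathbb Q^S$, take $H=\{j:z_j\ge1\}$. Write $\lfloor\cdot\rfloor_\gamma$ for rounding down to a multiple of $\gamma$. For $G\supseteq H$, define

$$
T_{i,s}(G)=\sum_{j\in S}\left\lfloor c_j^{i,s}z_j/w\right\rfloor_\gamma,
\qquad
\sigma_i(G)=|\{s\ge1:T_{i,s}(G)\ge\alpha\}|.
$$

The value $T_{i,s}(G)$ is nonincreasing in $s$ and vanishes for $s>k$. Member $i$ will receive up to $\sigma_i(G)$ extra flips per ranking.

**Lemma 5.3.** *If $\sum_jz_j=w\beta k$, then a set $G\supseteq H$ with*

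$$
|G|+w\sum_{i\in B}\sigma_i(G)\le w\rho k
$$

*can be found deterministically in time polynomial in $n$, $m$, $k$ and the bit length of $z$.*

The proof is in Appendix F. We can now give the algorithm.

**Algorithm 1: Ranked Cover**

*Input:* the rankings and oracle of a feasible instance. *Output:* a flip set.

1. If $\varnothing$ protects every member, return it.
2. For $k=1,\dots,m$, set $v_j=1$ for all $j\in S$, and repeat the following $\lfloor 2k\lceil\log_2m\rceil/\varepsilon^2\rfloor+1$ times:
   - (a) Set $z_j=w\beta k\,v_j/\sum_{l}v_l$ for all $j$.
   - (b) Compute $G$ by Lemma 5.3, and set $\sigma_i=\sigma_i(G)$.
   - (c) If $G[i,\sigma_i]$ is safe for every $i$, return $\bigcup_iG[i,\sigma_i]$.
   - (d) Otherwise, take the first $i$ for which it is unsafe, and multiply each $v_j$ by $1+\varepsilon c_j^{i,\sigma_i+1}$.

We run the algorithm with both parameter choices and keep the smaller output.

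**Theorem 5.4.** *Suppose that each member's test is monotone, has width at most $w$, and is given by its rankings and an oracle. On every feasible instance, this procedure returns a flip set $F$ that protects all members and satisfies*

$$
|F|\le w\cdot\min\{\ln n+3,\ \ln d+\ln(4+\ln d)+4\}\cdot\mathrm{OPT}.
$$

*It is deterministic, and its running time and number of oracle calls are polynomial in $n$ and $m$.*

The proof is in Appendix G. By Proposition 3.2, the theorem contains the approximation guarantee of [1] and extends it to every $\delta\in(0,1/4)$ and every attacker in Section 3.2. For $w=1$, Theorem 4.1 shows that the coefficient of $\ln n$ is optimal unless P = NP. Proposition 4.2 shows that the factor $w$ cannot be replaced by $o(w/\log w)$.

### 5.2 Adaptive Attacks

The adaptive attacker of [1] holds a set $\bar B$ of reference genomes. It computes their batch LRT statistics from the released answers and uses the average of the $K$ lowest as its threshold. A flip can now raise the threshold, so the privacy condition need not be monotone. The guarantee survives for $K=1$, but not for $K=2$.

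**Theorem 5.5.**

*(a) For $K=1$ and rational frequencies and $\delta\in(0,1/4)$, a deterministic polynomial-time algorithm decides whether some flip set protects all members. If so, it finds one within the ratio of Theorem 5.4 with $w=1$.*

*(b) For $K=2$ and any fixed rational $\delta\in(0,1/4)$, deciding whether some flip set protects all members is NP-hard, even when $|\bar B|=2$.*

The proof is in Appendix H. Both parts also hold if the $K$ reference genomes are selected before the flips, since this is the case $|\bar B|=K$.

## 6 The Online Setting

A sequential attacker may choose queries in any order and stop whenever the evidence is favorable. Its threshold may also depend on how many of the target's alleles it has queried. Let $\theta_i(q)\in\mathbb R\cup\{-\infty\}$ be its threshold after $q$ such queries, where $-\infty$ means that it makes no claim. A flip set fixed in advance defeats all query sequences exactly when

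$$
L_i(Q,F)\ge\theta_i(|Q|)\qquad\text{for all }i\in B\text{ and }Q\subseteq P_i. \tag{1}
$$

Constant thresholds give the fixed-threshold unauthenticated model of [1]. Setting $\theta_i(q)=-\infty$ for $q>q_0$ gives a budget of $q_0$ queries.

For each $i$, condition (1) is symmetric and nondecreasing in the scores, so it is a score rule. To check it, sort the scores and compare the sum of the $q$ smallest with $\theta_i(q)$ for each $q$. Theorem 5.4 therefore gives the following.

**Corollary 6.1.** *Suppose that the frequencies, $\delta\in(0,1/4)$ and the values $e^{\theta_i(q)}$ are rational, and that (1) is feasible. A deterministic polynomial-time algorithm finds a flip set satisfying (1) whose size is at most $\ln n+3$ times the minimum size of such a set.*

## 7 Related Work

**Beacon privacy.** Shringarpure and Bustamante [3] introduced the LRT attack. Raisaro et al. [4] studied rarest-first queries and defenses against them. We use the optimization model of [1]. A later paper by the same authors [2] combines flipping with masking and evaluates greedy methods experimentally.

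**Covering programs.** Kolliopoulos and Young [5] obtained logarithmic ratios for covering integer programs with bounded variables. Chen, Harris and Srinivasan [6] and Chekuri and Quanrud [7] sharpened them. These results allow arbitrary costs, whereas ours counts flips.

Several of our tools come from this literature. Setting aside the large coordinates $H$, and generating an inequality when rounding fails, follow Carr et al. [8] and [5]. Repairing a rounded solution follows [9, 7]. The weight update is the standard multiplicative method [10]. Our contribution is the family of inequalities in Lemma 5.1, which depend on the random sample, and their joint analysis over all repair sizes. That analysis uses Rényi's representation of exponential order statistics [11].

**Ranked set systems.** Tests of width one are known as regular Boolean functions or complete simple games. Hof et al. [15] use reciprocal weights and a dominance argument for a single such game, in order to bound its distance from a weighted game. Manurangsi and Suksompong [16] study small sets of items that are agreeable to several agents. They obtain a logarithmic ratio for additive utilities and an $\Omega(m/\log m)$ oracle lower bound for monotone utilities. Proposition 4.2 is an analogue of that lower bound.

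## 8 Discussion and Limitations

A logarithmic utility guarantee for Beacons does not depend on the additive form of the LRT. Monotonicity and a known ranking of the alleles suffice.

As in [1], privacy means that the specified tests expose no member. It does not cover every possible attacker, such as one who exploits correlations with alleles that the target does not carry. Corollary 6.1 compares flip sets fixed in advance, and is not a competitive bound for an individual query sequence. We have not optimized the running time or performed experiments. Finally, our lower bounds treat $w$ and $n$ separately, and we do not know whether the product $w\ln n$ is necessary.

# Appendix

## A Proof of Proposition 3.2

For (a), neither adding an element nor exchanging it for one with a coefficient at least as large can decrease the sum.

For (b), write $u=(1-f^j)^2$, so that $\delta<1/4<u<1$. Then

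$$
B_j=\ln(u/\delta),\qquad A_j=\ln(1-u^n)-\ln(1-\delta u^{n-1}).
$$

The first expression increases with $u$. The derivative of the second is

$$
-\frac{nu^{n-1}}{1-u^n}+\frac{(n-1)\delta u^{n-2}}{1-\delta u^{n-1}}<0,
$$

because the second fraction has a smaller numerator and a larger denominator than the first. Thus, if $j'$ precedes $j$ in rarity order,

$$
A_{j'}\le A_j<0<B_j\le B_{j'}.
$$

Adding a flip raises a score, so every satisfied score rule stays satisfied. Now move a flip from $j$ to an earlier, unflipped $j'$ in the same class, and consider a satisfied rule with segment $I$.

If $j\notin I$, no score in $I$ decreases. If $j\in I$, then also $j'\in I$, and the two scores change from $(A_{j'},B_j)$ to $(B_{j'},A_j)$. After its entries are swapped, the new pair is coordinatewise at least the old one. By symmetry and monotonicity, the rule stays satisfied.

Both operations preserve every satisfied rule, so they preserve every satisfied AND/OR combination of rules. ∎

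## B Proof of Proposition 3.3

Declare a set safe if it contains at least $r+1$ of the $2r$ rarest SNVs, or at least $3r+1$ SNVs in total. Each condition counts positive scores on an initial segment, so each is a score rule.

Label the $2r$ rarest SNVs $x_{t,b}$, for $1\le t\le r$ and $b\in\{0,1\}$. Partition the other $4r$ SNVs into two-element blocks $R_{t,b}$. For $y\in\{0,1\}^r$, the set

$$
F_y=\bigcup_{t=1}^r\bigl(\{x_{t,y_t}\}\cup R_{t,y_t}\bigr)
$$

is unsafe.

Suppose that $y_t\ne y'_t$. Move $x_{t,y_t}$ from $F_y$ to $F_{y'}$, and move $R_{t,y'_t}$ from $F_{y'}$ to $F_y$. The first set now has $3r+1$ elements, and the second has $r+1$ of the rarest SNVs. Both are safe, and the sum of their indicator vectors has not changed.

Hence no linear inequality valid for all safe sets is violated by both $F_y$ and $F_{y'}$. Each of the $2^r$ sets $F_y$ needs its own inequality. ∎

## C Proofs of Theorem 4.1 and Proposition 4.2

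When all frequencies equal $1/4$, the values $A_j$ and $B_j$ do not depend on $j$. Call them $A_*$ and $B_*$. For $n\ge2$,

$$
B_*>\ln\frac94>0.8,\qquad 0<-A_*\le-\ln\bigl(1-(9/16)^n\bigr)\le2(9/16)^n. \tag{2}
$$

**Theorem 4.1.** For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate set cover on $n$ elements within $(1-\varepsilon)\ln n$ [12]. Take a feasible instance with $n\ge2$ elements and $m$ nonempty sets.

If $m>0.4(16/9)^n$, then $2^n<(2.5m)^2$. Dynamic programming over subsets of the elements then solves the instance exactly in polynomial time.

Otherwise, make each element a member and each set an SNV carried by its elements. By (2), $m|A_*|<B_*$. A member who carries a flipped SNV thus has a positive statistic, while any other member has a negative one. The protecting flip sets are exactly the set covers, so the reduction preserves approximation ratios. ∎

**Proposition 4.2.** Let $m$ be large, and suppose that the algorithm makes at most $m^c$ calls. Choose $r=O(\log m)$ with $2^r>m^c+1$ and $r<m/2$. Run the algorithm on one member with $P_1=S$, singleton rankings, and the test "$X$ is safe if $|X|\ge m/2$".

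Each queried or returned set of size below $m/2$ contains at most a $2^{-r}$ fraction of the $r$-subsets of $S$. Some $r$-subset $R$ is therefore contained in none of them.

The algorithm behaves identically on the monotone test "$X$ is safe if $|X|\ge m/2$ or $R\subseteq X$". For this test, $\mathrm{OPT}=r$, and the output is either unsafe or of size at least $m/2$. The ratio is thus at least $m/(2r)$. ∎

## D Proof of Lemma 5.1

We first prove a standard dominance property. *If $X$ is safe and $Y\subseteq P_i$ satisfies $|Y\cap I|\ge|X\cap I|$ for every initial segment $I$ of every ranking, then $Y$ is safe.*

In one ranking, let $x_1<\dots<x_t$ and $y_1<y_2<\cdots$ be the positions of the elements of $X$ and $Y$. The hypothesis implies that $y_l$ exists and $y_l\le x_l$ for every $l\le t$. Replace $x_l$ by $y_l$ for $l=1,\dots,t$, in this order.

Before step $l$, the occupied positions are $y_1,\dots,y_{l-1},x_l,\dots,x_t$. Hence $y_l$ either equals $x_l$ or is an earlier unoccupied position, and the step preserves safety. Doing this in every ranking produces a safe subset of $Y$. By monotonicity, $Y$ is safe.

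Now apply this property to the safe set $X=F\cap P_i$ and the unsafe set $Y=G[i,s-1]$. Some ranking has an initial segment $I$ with $|F\cap I|>|Y\cap I|$.

In particular, $I$ contains an element outside $Y$. Exactly $s-1$ elements were therefore added to $G$ in this ranking, and all of them precede that element. Thus $|Y\cap I|=|G\cap I|+s-1$. Since $H\subseteq G$,

$$
r:=|(F\setminus H)\cap I|\ \ge\ |F\cap I|-|H\cap I|\ \ge\ |(G\setminus H)\cap I|+s.
$$

Each $j\in(F\setminus H)\cap I$ has $N_{ij}\le|(G\setminus H)\cap I|$, so $s+N_{ij}\le r\le k$. Each of these $r$ elements therefore has $c_j^{i,s}\ge1/r$. All other coefficients are nonnegative, which proves the lemma. ∎

## E Proof of Lemma 5.2

For $s>k$ we have $Y_s=0$, and these terms vanish because $a\ge0$. Let $1\le s\le k$. Define

$$
\psi(r)=\begin{cases}1/r,&0<r\le k,\\(2k-r)_+/k^2,&r>k.\end{cases}
$$

This function is nonnegative, convex and nonincreasing, and $\psi\ge\varphi_k$ on the positive integers.

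**Comparison with a Poisson process.** Let $\Pi$ be a Poisson process of rate one. Put $\tau_0=0$, $\tau_j=p_1+\dots+p_j$, and $J_j=\Pi(\tau_j)-\Pi(\tau_{j-1})$. We have $\Pr[J_j\ge1]=1-e^{-p_j}\le p_j$.

We may therefore construct $X_j$ as follows. Set $X_j=1$ if $J_j\ge1$. If $J_j=0$, use an independent coin whose bias makes $\Pr[X_j=1]=p_j$. The pairs $(X_j,J_j)$ are independent.

Since $X_j=0$ forces $J_j=0$, and $\mathbb EJ_j=p_j=\Pr[X_j=1]$, we get $\mathbb E[J_j\mid X_j]=X_j$. With $X=(X_1,\dots,X_t)$, it follows that

$$
\mathbb E[\Pi(\tau_j)\mid X]=X_1+\dots+X_j.
$$

Let $U_s=\int_0^\infty\psi(s+\Pi(\tau))\,d\tau$. Then

$$
Y_s\le\sum_jp_j\,\mathbb E\bigl[\psi(s+\Pi(\tau_j))\mid X\bigr]\le\mathbb E[U_s\mid X].
$$

The first inequality uses $\varphi_k\le\psi$ and Jensen's inequality. The second holds because $\psi(s+\Pi(\tau))\ge\psi(s+\Pi(\tau_j))$ throughout $[\tau_{j-1},\tau_j]$, an interval of length $p_j$. Applying Jensen's inequality again,

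$$
\mathbb E(Y_s-a)_+\le\mathbb E(U_s-a)_+. \tag{3}
$$

**Order statistics.** Let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean one. The holding times of $\Pi$ have this distribution. Hence $U_s$ is distributed as $M_s+Z$, where

$$
M_s=\sum_{r=s}^k\frac{\xi_r}{r},\qquad Z=\sum_{r=k+1}^{2k}\psi(r)\,\xi_r,
$$

and $Z$ is independent of the $M_s$.

Rényi's representation [11] states that $M_s$ is distributed as the $s$-th largest of $k$ independent exponential variables of mean one. Summing over $s$ counts each of these variables once. Thus, for every real $b$,

$$
\sum_{s=1}^k\mathbb E(M_s-b)_+=k\,\mathbb E(\xi_1-b)_+\le ke^{-b}.
$$

Here $\mathbb E(\xi_1-b)_+$ equals $e^{-b}$ for $b\ge0$ and $1-b\le e^{-b}$ for $b<0$. Conditioning on $Z$ and taking $b=a-Z$ gives

$$
\sum_{s=1}^k\mathbb E(U_s-a)_+\le ke^{-a}\,\mathbb Ee^Z. \tag{4}
$$

If $k=1$, then $Z=0$. If $k\ge2$, the coefficients in $Z$ are at most $1/k$ and sum to $(k-1)/(2k)$. Using $-\ln(1-x)\le x/(1-x)$,

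$$
\ln\mathbb Ee^Z=-\sum_{r=k+1}^{2k}\ln(1-\psi(r))\le\frac{k}{k-1}\cdot\frac{k-1}{2k}=\frac12.
$$

Together with (3) and (4), this proves the lemma. ∎

## F Proof of Lemma 5.3

Let $G$ contain $H$, and let it contain each $j\notin H$ independently with probability $z_j$. Then $\mathbb E|G|\le w\beta k$. We bound the expectation of

$$
\Phi(G)=|G|+w\sum_i\sigma_i(G).
$$

For each of the $w$ rankings $C$ of member $i$, put

$$
Y_{C,s}=\sum_{j\in C\setminus H}z_j\,\varphi_k(s+N_{ij}).
$$

This variable has the form in Lemma 5.2, and $T_{i,s}\le\frac1w\sum_CY_{C,s}$. The indicator of $T_{i,s}\ge\alpha$ is at most $(T_{i,s}-\alpha+1)_+$. By convexity,

$$
w\,\mathbb E\sigma_i\le\sum_C\sum_{s\ge1}\mathbb E\bigl(Y_{C,s}-(\alpha-1)\bigr)_+. \tag{5}
$$

**Choice (I).** By Lemma 5.2, each inner sum in (5) is at most $ke^{3/2-\alpha}\le k/n$. Since $\beta\le\ln n+1.8$,

$$
\mathbb E\Phi\le wk(\beta+1)\le w\rho k.
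$$

**Choice (II).** For a ranking $C$, let $h=\lfloor\sum_{j\in C\setminus H}z_j\rfloor$, and set $\varphi_0\equiv0$. For every positive integer $r$,

$$
\varphi_k(r)\le\varphi_h(r)+\frac1{h+1}.
$$

Hence $Y_{C,s}\le Y'_{C,s}+1$, where $Y'_{C,s}$ is defined with $\varphi_h$ in place of $\varphi_k$.

Apply Lemma 5.2 with $h$ in place of $k$ and $a=\alpha-2>0$. The inner sum in (5) is then at most $he^{5/2-\alpha}$. This also holds for $h=0$, when the sum is zero.

Write $\lambda=4+\ln d$. Each SNV has at most $d$ carriers, so

$$
w\sum_i\mathbb E\sigma_i\le e^{5/2-\alpha}\,d\sum_jz_j\le\frac{w\beta k}{\lambda}.
$$

We have $\beta\le\ln d+\ln\lambda+2.8=\lambda+\ln\lambda-1.2$. The maximum of $(\ln x-1.2)/x$ over $x>0$ is $e^{-2.2}<0.2$, so $\beta/\lambda<1.2$. Therefore

$$
\mathbb E\Phi\le wk(\beta+1.2)\le w\rho k.
$$

**Derandomization.** Decide the SNVs outside $H$ one at a time, always choosing an outcome that does not increase the conditional expectation of $\Phi$. It suffices to compute the conditional probability of $T_{i,s}\ge\alpha$ for each $i$ and each $s\le k$.

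Scan the rankings of $i$ one after another. Maintain the joint distribution of the partial sum of $T_{i,s}$ and the number of elements of $G\setminus H$ seen in the current ranking. Every summand is a multiple of $\gamma$ in $[0,1]$, so there are at most $(m+1)(10m^2+1)$ states. The product of the denominators of the $z_j$ is a common denominator for all the probabilities. The computation is therefore exact and takes polynomial time. ∎

## G Proof of Theorem 5.4

Step 1 handles $\mathrm{OPT}=0$, so assume $\mathrm{OPT}\ge1$ and fix either parameter choice.

A set returned under guess $k$ contains a safe set for every member, so it protects everyone by monotonicity. By Lemma 5.3, its size is at most $|G|+w\sum_i\sigma_i\le w\rho k$. It remains to show that the algorithm returns no later than the guess $k=\mathrm{OPT}$.

Let $k=\mathrm{OPT}$, let $F^*$ be an optimal flip set, and write $W=\sum_jv_j$. Consider an execution of step (d), with $s=\sigma_i+1$ and $c=c^{i,s}$.

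Since $T_{i,s}$ is nonincreasing in $s$, the definition of $\sigma_i$ gives $T_{i,s}<\alpha$. Undoing the rounding to multiples of $\gamma$,

$$
\frac1w\sum_jc_jz_j<\alpha+m\gamma=\beta(1-\varepsilon).
$$

Equivalently, $\sum_jc_jv_j<(1-\varepsilon)W/k$. The update therefore multiplies $W$ by at most $\exp(\varepsilon(1-\varepsilon)/k)$.

On the other hand, $G[i,s-1]$ is unsafe, so Lemma 5.1 gives $\sum_{j\in F^*}c_j\ge1$. The update multiplies $\prod_{j\in F^*}v_j$ by

$$
\prod_{j\in F^*}(1+\varepsilon c_j)\ge1+\varepsilon.
$$

After $t$ updates, we thus have

$$
(1+\varepsilon)^t\le\prod_{j\in F^*}v_j\le W^k\le m^ke^{t\varepsilon(1-\varepsilon)}.
$$

Since $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$, this implies $t\le2k\ln m/\varepsilon^2$. The algorithm allows more repetitions than this, so one of them returns in step (c).

There are polynomially many repetitions in total, and each makes at most $n$ oracle calls. Each $v_j$ is a product of polynomially many rationals of polynomial bit length, so $z$ also has polynomial bit length. Lemma 5.3 now gives the bound on the running time. Keeping the smaller of the two outputs gives the stated minimum. ∎

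## H Proof of Theorem 5.5

**(a)** For a reference genome $g$, let $P_g$ be the set of SNVs in $S$ that it carries. Its statistic is

$$
L_g(F)=\kappa_g+\sum_{j\in P_g}\ell_j(F),
$$

where $\kappa_g$ comes from SNVs outside $S$ and does not depend on $F$. For $K=1$, a flip set protects everyone exactly when some $g\in\bar B$ satisfies $L_i(S,F)\ge L_g(F)$ for all $i$.

Fix $g$. We have

$$
L_i(S,F)-L_g(F)=\sum_{j\in P_i\setminus P_g}\ell_j(F)-\sum_{j\in P_g\setminus P_i}\ell_j(F)-\kappa_g.
$$

Removing $P_g$ from $F$ cannot decrease this difference, so we may require $F\subseteq S\setminus P_g$. Under this restriction, the condition for $i$ is a linear test on $P_i\setminus P_g$ with positive coefficients $B_j-A_j$. It has width one by Proposition 3.2(a).

For each $g$, check feasibility by flipping all of $S\setminus P_g$, and apply Theorem 5.4 if the check succeeds. Return the smallest result, or report infeasibility if every check fails. The minimum of the optima of these subproblems is $\mathrm{OPT}$, which gives the ratio.

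**(b)** We reduce from 3-SAT with three distinct literals per clause. Let $V$ consist of both literals of every variable and one extra symbol $\top$. Create two SNVs $v,v'$ for each $v\in V$, all with frequency $1/4$.

One reference genome carries every SNV, and the other carries none. The threshold is then $\frac12\sum_j\ell_j(F)$. Abbreviating $\ell_j(F)$ to $\ell_j$, a member who carries the set $P$ is protected exactly when

$$
\sum_{j\in P}\ell_j\ge\sum_{j\notin P}\ell_j.
$$

First, create members who carry the set $V$ of unprimed SNVs, the sets $(V\setminus\{v\})\cup\{v'\}$ for $v\in V$, and the complements of all these sets. Every SNV now has a carrier. These members are all protected exactly when $\sum_{u\in V}(\ell_u-\ell_{u'})$ is zero and remains zero after any one term is negated. This is equivalent to $\ell_v=\ell_{v'}$ for every $v$.

Next, for disjoint $V_+,V_-\subseteq V$, consider a member who carries both copies of each element of $V_+$, no copy of any element of $V_-$, and the unprimed copy of every other element. Given the equalities above, this member is protected exactly when $\sum_{v\in V_+}\ell_v\ge\sum_{v\in V_-}\ell_v$. Add such members to impose

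$$
\ell_\top\ge\ell_x+\ell_{\neg x}\quad\text{for each variable }x,
$$

$$
\ell_a+\ell_b+\ell_c\ge0\quad\text{for each clause }a\vee b\vee c.
$$

The instance has polynomial size and at least three members, so (2) gives $B_*+2A_*>0$.

If the formula is satisfiable, flip both copies of $\top$ and of every true literal. The variable constraints hold because $B_*\ge B_*+A_*$. The clause constraints hold because $B_*+2A_*>0$.

Conversely, suppose that a flip set protects everyone. Since $\ell_\top<2B_*$, no variable has both of its literals flipped. Since $3A_*<0$, every clause contains a flipped literal. Making the flipped literals true, and assigning the remaining variables arbitrarily, satisfies the formula. ∎
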